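# The Oracle Complexity of Approximately Efficient Points in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ordering cones for which Tanaka's ε-approximately efficient points can be calculated with a bounded number of first-order oracle calls. The problems are Lipschitz convex programs on the Euclidean unit ball, with one uniformly strictly feasible constraint and with values in a Banach space ordered by a closed pointed convex cone. The methods are deterministic, and ε is small. For a fixed number $n\ge2$ of variables, the worst-case number of calls is finite if and only if the cone is normal. It is then of order $n\log(1/\varepsilon)$ as $\varepsilon\to0$, as for a single objective. A bound independent of $n$ exists if and only if the cone does not contain arbitrarily long systems of unit vectors with a uniform upper $\ell_2$-estimate, and it is then polynomial in $1/\varepsilon$. For the positive cone of an infinite-dimensional space $L_p$, the best such bound is of order $\varepsilon^{-2p/(2-p)}$ when $1\le p<2$, and is infinite when $p\ge2$.

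**Key Words.** Vector optimization, approximately efficient solutions, oracle complexity, normal cones, scalarization, domination property.

## 1. Introduction

Loridan [10] calls a point ε-efficient when it cannot be improved by more than a prescribed vector. Such a point may still admit a large improvement in one criterion at no cost in the others. Tanaka [17] removed this defect by requiring every improvement to have norm at most ε. He proved existence and domination theorems for his points in ordered Banach spaces, and suggested calculating them by the scalarization of Gerth and Weidner [4]. Comparisons with other notions and scalar optimality conditions are given in [7, 18].

Scalarization has a limited range, however. Approximate minimizers of a fixed continuous convex function can be guaranteed to be approximately efficient in Tanaka's sense only if the ordering cone has a bounded base (Proposition 2.1). This excludes the positive cones of $C[0,1]$ and of $L_p[0,1]$ for $p>1$.

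Three questions arise. First, for which cones can these points be calculated at all, and at what cost compared with scalar optimization? Secondly, when is the cost independent of the number of variables, as it is for scalar problems and for Loridan's points? Thirdly, how does it grow with the number of objectives?

We study these questions for Lipschitz convex problems and closed pointed convex cones, in the deterministic oracle model of Nemirovsky and Yudin [12]. The answer to the first is normality. If the normal constant $\nu$ is finite, problems in $n\ge2$ variables have complexity of order $n\log(\nu/\varepsilon)$ for $\varepsilon\le(9n)^{-n}$, whatever the objective space. Otherwise no finite number of calls suffices for any $\varepsilon<1/8$, even with two variables. The answer to the second is a property which we call $\ell_2$-acuteness, and which lies strictly between normality and the existence of a bounded base. For the third, we find the exact order of the dimension-free complexity in $\ell_p^m$ for $1\le p\le2$, and its order in $m$, at fixed accuracy, in $\ell_\infty^m$.

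The closest complexity results known to us [3, 15, 16] concern finitely many objectives, and measure stationarity, weak efficiency or a weighted value gap. None of these quantities bounds the size of an improvement in general. We use the center-of-gravity method [8, 13], shallow cuts [5], subgradient steps [14], resisting oracles [12] and Maurey's change of density [11]. Choosing a search direction from the whole derivative of the objective is familiar from [2]. The main new ingredients are Lemmas 3.1 and 4.3.

Section 2 fixes the model. Section 3 treats a fixed number of variables, together with the domination property. Section 4 treats bounds independent of the number of variables, and Section 5 computes them in $L_p$-spaces.

## 2. Approximately Efficient Points and Oracle Complexity

Throughout, $X$ is a real Banach space and $C\ne\{0\}$ is a closed pointed convex cone in $X$. We write $x\le_C y$ for $y-x\in C$. The closed ball with center $x$ and radius $r$ is $B_r(x)$, and $\Lambda$ is the set of functionals in $X^*$ of norm at most one which are nonnegative on $C$. Put
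$$\rho(x):=\operatorname{dist}(x,-C)=\inf\{\|y\|\mid x\le_C y\}=\max_{\lambda\in\Lambda}\lambda(x).$$
The last equality follows from the Hahn–Banach theorem. The function $\rho$ is sublinear, nondecreasing for $\le_C$, and bounded by the norm.

The normal constant is $\nu:=\sup\{\|x\|\mid 0\le_C x\le_C y,\ \|y\|\le1\}\ge1$. The cone is *normal* if $\nu<\infty$, and then $\nu$ is the least constant such that
$$\|c\|\le\nu\rho(c)\qquad(c\in C).\tag{2.1}$$

**Definition 2.1** (Tanaka [17]). A point $x\in A\subset X$ is a lower ε-approximately efficient point of $A$ if $A\cap(x-C)\subset B_\varepsilon(x)$. The set of these points is $\mathbf{proxmin}_C(A\mid\varepsilon)$.

Let $|\cdot|$ be the Euclidean norm on $\boldsymbol R^n$, let $U$ be its closed unit ball, and let $\pi$ be the projection onto $U$.

**Definition 2.2.** A *problem* in $n$ variables consists of the following data.

(i) A 1-Lipschitz map $F:\boldsymbol R^n\to X$ which has a subgradient at each point $u$. By this we mean a linear operator $F'(u)$ of norm at most one with
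$$F'(u)(v-u)\le_C F(v)-F(u)\qquad(v\in\boldsymbol R^n).$$
In particular, $F$ is convex with respect to $\le_C$.

(ii) A convex 1-Lipschitz function $g:\boldsymbol R^n\to\boldsymbol R$ with $g(0)\le-1/4$.

The feasible set is $D:=\{u\in U\mid g(u)\le0\}$. An *ε-solution* is a point $u\in D$ with $F(u)\in\mathbf{proxmin}_C(F(D)\mid\varepsilon)$.

**Definition 2.3.** A *call* at $u\in U$ returns $F(u)$, $g(u)$ and some subgradients $F'(u)$, $g'(u)$. A *method* knows $X,C,n,\varepsilon$, and chooses each call and its output deterministically from the previous answers. Other computation is not counted. We denote by $N_n(\varepsilon)$ the least $N$ such that some method finds an ε-solution of every problem in $n$ variables with at most $N$ calls, whichever subgradients are returned. If there is no such $N$, then $N_n(\varepsilon)=\infty$. Finally, $N(\varepsilon):=\sup_nN_n(\varepsilon)$.

We first recall the subgradient method of Polyak [14].

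**Lemma 2.1.** *Let $\delta>0$.*

(i) *If $u,v\in U$, $|\xi|\le1$ and $\langle\xi,u-v\rangle\ge\delta$, then $|\pi(u-\delta\xi)-v|^2\le|u-v|^2-\delta^2$.*

(ii) *If $u\in U$ and $g(u)\le\delta$, then $u/(1+4\delta)$ belongs to $D$ and is within $4\delta$ of $u$.*

(iii) *Let $\varphi$ be convex on $U$, and suppose that each call yields its value and a subgradient of norm at most one. Then a $5\delta$-minimizer of $\varphi$ on $D$ can be found with $\lfloor\delta^{-2}\rfloor+1$ calls.*

**Proof.** For (i), expand the square and use that $\pi$ is nonexpansive. Part (ii) follows from convexity and $g(0)\le-1/4$.

For (iii), start at $0$ and repeat $u\leftarrow\pi(u-\delta\xi)$, where $\xi=g'(u)$ if $g(u)>\delta$ and $\xi=\varphi'(u)$ otherwise. By (i), applied to a minimizer $v$, one of the first $\lfloor\delta^{-2}\rfloor+1$ iterates satisfies $g\le\delta$ and $\varphi\le\varphi(v)+\delta$. Apply (ii) to the best iterate with $g\le\delta$. ∎

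Recall that $C$ has a bounded base if and only if there are $\lambda\in\Lambda$ and $\beta<\infty$ with
$$\|c\|\le\beta\lambda(c)\qquad(c\in C).\tag{2.2}$$

**Proposition 2.1.** *If (2.2) holds, then $N(\varepsilon)\le25\beta^2\varepsilon^{-2}+1$.*

*Conversely, let $\Phi:X\to\boldsymbol R$ be continuous and convex, and let $\delta>0$ and $0<\varepsilon<1$. Suppose that on each segment $A=[-c,0]$, with $c$ a unit vector of $C$, all $\delta$-minimizers of $\Phi$ belong to $\mathbf{proxmin}_C(A\mid\varepsilon)$. Then $C$ has a bounded base.*

**Proof.** Under (2.2), an $(\varepsilon/\beta)$-minimizer of $\lambda\circ F$ is an ε-solution, and Lemma 2.1 applies.

For the converse, let $x^*$ be a subgradient of $\Phi$ at $0$. Since $0\notin\mathbf{proxmin}_C(A\mid\varepsilon)$, there is $t\in(0,1]$ with $\delta<\Phi(0)-\Phi(-tc)\le t\,x^*(c)$. Thus $x^*\ge\delta\|\cdot\|$ on $C$. ∎

**Remark 2.1.** Fix $e\in C\setminus\{0\}$ and choose $\lambda\in\Lambda$ with $\lambda(e)>0$. If $u$ minimizes $\lambda\circ F$ with error less than $\varepsilon\lambda(e)$, then no $v\in D$ satisfies $F(v)\le_CF(u)-\varepsilon e$. Hence Loridan's points need only $O(\varepsilon^{-2})$ calls, for every cone and independently of $n$.

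## 3. Normal Cones and Domination Property

Our method in this section adds constraints as it proceeds. We must show that the set they define retains a definite volume, however many are added.

**Lemma 3.1.** *Let $\theta,\omega>0$. Suppose that $u_1,\dots,u_k\in\boldsymbol R^n$ and $\omega_1,\dots,\omega_k\ge\omega$ satisfy*
$$\rho(F(u_s)-F(u_t))\le\omega_s,\qquad \rho(F(u_t)-F(u_s))\le\theta\omega_s\qquad(s<t).\tag{3.1}$$
*Then some $w$ in the convex hull of these points satisfies*
$$\rho(F(w)-F(u_s))\le\theta\omega_s-\omega(1+1/\theta)^{-(n+1)}\qquad(1\le s\le k).\tag{3.2}$$

**Proof.** Each inequality in (3.2) defines a convex subset of the convex hull. By Helly's theorem, it suffices to satisfy any $n+1$ of them. Since (3.1) passes to subsequences, we may assume $k\le n+1$.

Put $Q:=1+1/\theta$ and $\alpha_s:=aQ^{s-1}/\omega_s$, where $a>0$ is chosen so that $\sum\alpha_s=1$. Then
$$1\le\frac a\omega\sum_{s=1}^kQ^{s-1}\le\frac{a\theta Q^{n+1}}{\omega},$$
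so $a\theta\ge\omega Q^{-(n+1)}$. For $w:=\sum\alpha_tu_t$, convexity and (3.1) give
$$\begin{aligned}\rho(F(w)-F(u_s))&\le\sum_{t<s}\alpha_t\omega_t+(1-\alpha_s)\theta\omega_s\\&=a\theta(Q^{s-1}-1)+\theta\omega_s-a\theta Q^{s-1}=\theta\omega_s-a\theta.\end{aligned}$$
This proves (3.2). ∎

The next lemma is a form of the scalar lower bound in [12]. We prove the version that we need.

**Lemma 3.2.** *Let $d,J\ge1$ be integers. Suppose that a deterministic procedure chooses $Jd$ points of $\boldsymbol R^d$, learning after each choice the value and a subgradient of an unknown function. There are a convex 1-Lipschitz function $h$, admissible answers, and a point $z^*$ with $|z^*|\le1/2$, such that every chosen point $z$ satisfies*
$$h(z)\ge h(z^*)+30^{-J}/\sqrt d.$$

**Proof.** Put
$$r_j:=\frac{2\cdot5^{-j}}{5\sqrt d},\qquad L_0:=0,\qquad L_{j+1}:=L_j-\tfrac126^{-j}r_j,\qquad y^0:=0.$$
We construct $h$ as a maximum of pieces, in stages $j=0,\dots,J-1$ of $d$ queries each.

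At the start of stage $j$, add the piece $L_j+6^{-j}(\|z-y^j\|_\infty-2r_j)$. For a query $z'$, choose an index $i$, not yet used in this stage, which maximizes $|z'_i-y^j_i|$. Let $s_i\in\{-1,1\}$ be the sign of $z'_i-y^j_i$, chosen arbitrarily at zero. Add the piece $L_j+6^{-j}s_i(z_i-y^j_i)$, and answer according to the maximum of the present pieces. At the end of the stage, put $y^{j+1}:=y^j-r_j(s_1,\dots,s_d)$.

To check consistency, put
$$\phi_j(z):=L_j+6^{-j}\|z-y^j\|_\infty,\qquad\psi_j(z):=L_j+6^{-j}(\|z-y^j\|_\infty-2r_j)_+.$$
All pieces of stage $j$ are at most $\phi_j$, and $\phi_{j+1}\le\psi_j\le\phi_j$. The value returned at a query $z'$ of stage $j$ is at least $\psi_j(z')$. By the choice of $i$, it is also at least the value at $z'$ of each later piece of that stage. Thus all answers remain valid for the final maximum $h$, and all returned values are at least $L_J$.

Take $z^*:=y^J$. Then $|z^*|\le\frac54r_0\sqrt d=\frac12$ and $\|z^*-y^{j+1}\|_\infty\le r_j/4$. Hence the pieces of stage $j$ are at most $L_j-\frac346^{-j}r_j$ at $z^*$. Since $L_j-L_J\le\frac{15}{29}6^{-j}r_j$, we get
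$$h(z^*)\le L_J-\tfrac156^{-(J-1)}r_{J-1}\le L_J-30^{-J}/\sqrt d.\qquad∎$$

**Theorem 3.1.** *Let $n\ge2$ and $0<\varepsilon<1/8$. Then $N_n(\varepsilon)$ is finite if and only if $C$ is normal. In that case*
$$\frac{n-1}{\log30}\log\frac{\nu}{120\,\varepsilon\sqrt n}\ \le\ N_n(\varepsilon)\ \le\ 3n\log\frac{8\nu}{\varepsilon}+3n(n+1)\log(9n)+1.\tag{3.3}$$

**Proof.** *Upper bound.* Let $C$ be normal, and put $\theta:=1/(8n)$. We maintain a list of pairs $(u_s,\omega_s)$ and a compact convex set $P$ containing
$$S:=\{v\in D\mid\rho(F(v)-F(u_s))\le\theta\omega_s\text{ for all }s\}.$$
Initially the list is empty and $P=U$. Make a call at the center of gravity $u$ of $P$, and use the first applicable rule.

(a) If $g(u)>0$, intersect $P$ with $\{v\mid\langle g'(u),v-u\rangle\le0\}$.

(b) If $\lambda(F(u)-F(u_s))>\theta\omega_s$ for some $s$ and $\lambda\in\Lambda$, intersect $P$ with $\{v\mid\lambda(F'(u)(v-u))\le0\}$.

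(c) Otherwise $u\in S$. Put $\omega:=\max_{v\in P}\rho(F'(u)(u-v))$. If $\omega\le\varepsilon/\nu$, output $u$. If not, choose $v_0\in P$ and $\lambda\in\Lambda$ with $\lambda(F'(u)(u-v_0))=\omega$. Append $(u,\omega)$ to the list, and intersect $P$ with $\{v\mid\lambda(F'(u)(v-u))\le\theta\omega\}$.

The subgradient inequalities show that each rule preserves $S\subset P$. In (a) and (b), the cutting function is strictly negative on $S$.

Suppose that $u$ is the output, $v\in D$ and $F(v)\le_CF(u)$. Then $v\in S\subset P$, and
$$0\le_CF(u)-F(v)\le_CF'(u)(u-v).$$
By (2.1), $\|F(u)-F(v)\|\le\nu\omega\le\varepsilon$. Thus $u$ is an ε-solution.

We next bound the volume of $S$ from below. For $s<t$, the point $u_t$ lies in the set $P$ used to define $\omega_s$, and it satisfies the constraint with index $s$. These two facts give (3.1). By Lemma 3.1, some $w\in D$ satisfies every listed constraint with margin
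$$\gamma:=(\varepsilon/\nu)(9n)^{-(n+1)}.$$
Since $F$ is 1-Lipschitz, $S\supset w+\frac\gamma2(D-w)$. Also $D\supset\frac14U$. Therefore, at all times,
$$\operatorname{vol}P\ge\operatorname{vol}S\ge(\gamma/8)^n\operatorname{vol}U.\tag{3.4}$$

By Grünbaum's theorem [6], a half-space whose boundary contains the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. This applies directly in (a) and (b). In (c), the homothety with center $v_0$ and ratio $1/(1+\theta)$ maps the new set $P$ into the part of the old one where $\lambda(F'(u)(v-u))\le0$. Each cut therefore multiplies the volume by at most
$$(1+\theta)^n(1-1/e)\le e^{1/8}(1-1/e)<e^{-1/3}.$$
By (3.4), there are at most $3n\log(8/\gamma)$ cuts. Every call except the last produces a cut, which gives the upper bound.

*Lower bound.* Let $C$ be arbitrary, and suppose that a method always succeeds with at most $N$ calls. Put $d:=n-1$, $J:=\lfloor N/d\rfloor+1$ and $\delta:=30^{-J}/\sqrt d$.

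For any $0<\kappa<\nu$, there are unit vectors $c,c'\in C$ with $\kappa c\le_Cc'$. Consider the problems
$$F(s,z):=\tfrac12\bigl(sc+h(z)c'\bigr),\qquad g(s,z):=|s|-\tfrac12\qquad(s\in\boldsymbol R,\ z\in\boldsymbol R^d),$$
where $h$ is convex and 1-Lipschitz. Regard the output $u=(s,z)$ as one more query. Lemma 3.2 gives $h$ and $z^*$ with $|z^*|\le1/2$ and $h(z)\ge h(z^*)+\delta$.

Let $\tau:=\min\{1/2,\kappa\delta\}$, and choose $s'\in[-1/2,1/2]$ with $|s'-s|=\tau$. The points $(s,z^*)$ and $(s',z^*)$ are feasible. Both their values lie in $F(u)-C$, because $\pm\tau c\le_C\delta c'$. These values are at distance $\tau/2$, so $\tau\le4\varepsilon<1/2$. Hence $\kappa\delta\le4\varepsilon$.

As $\kappa<\nu$ was arbitrary, $\nu\le4\varepsilon\sqrt d\,30^{N/d+1}$. Thus $C$ is normal and the lower bound holds. ∎

**Corollary 3.1.** *If $C$ is normal, $n\ge2$ and $0<\varepsilon\le(9n)^{-n}$, then $N_n(\varepsilon)$ lies between two positive absolute constant multiples of $n\log(\nu/\varepsilon)$.*

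**Proof.** In this range, $n\log(9n)\le\log(1/\varepsilon)$ and $120\sqrt n\le\varepsilon^{-19/20}$. Apply (3.3). ∎

The method also calculates approximately dominating points, of the kind considered in [17, Theorem 3.1].

**Corollary 3.2.** *Let $C$ be normal, $n\ge2$ and $0<\varepsilon<1/8$. Given $u_0\in D$, one can find an ε-solution $u$ such that*
$$F(u_0)\in F(u)+B_\varepsilon(0)+C,$$
*using at most $3n\log(4/\varepsilon)+1$ calls more than the upper bound in (3.3).*

**Proof.** After a call at $u_0$, replace $D$ in the method by
$$D_0:=\{v\in D\mid\rho(F(v)-F(u_0))\le\varepsilon/2\}.$$
A point outside $D_0$ is cut off as in (a) or (b). Every feasible improvement of a point of $D_0$ belongs to $D_0$, so the output is an ε-solution of the original problem. Finally, $D_0\supset u_0+\frac\varepsilon4(D-u_0)$, so (3.4) loses only the factor $(\varepsilon/4)^n$. ∎

For example, $\nu=1$ for the pointwise order of $\ell_\infty(I)$. At high accuracy, an arbitrary family of objectives therefore needs the same order of calls as a single one.

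## 4. Dimension-Free Bounds and Separation

**Definition 4.1.** For $m\ge1$, put
$$\sigma_m:=\inf_{c_1,\dots,c_m}\ \max\Bigl\{\Bigl\|\sum_{k=1}^ma_kc_k\Bigr\|\ \Big|\ a\in\boldsymbol R^m_+,\ |a|\le1\Bigr\},$$
where $c_1,\dots,c_m$ range over unit vectors of $C$, with repetitions allowed. The cone is *$\ell_2$-acute* if $\sigma_m>1$ for some $m$.

The sequence $(\sigma_m)$ is nondecreasing, and $1\le\sigma_m\le\sqrt m$. We shall use the following consequence of the definition: if $c_1,\dots,c_m\in C$ have norms at least $r>0$, and $\|\sum a_kc_k\|\le b|a|$ for all $a\in\boldsymbol R^m_+$, then $\sigma_m\le b/r$.

**Lemma 4.1.** *If $C$ is $\ell_2$-acute, then $\sigma_m\ge\kappa m^\alpha$ for some $\kappa,\alpha>0$ and all $m$. Moreover, $C$ is normal.*

**Proof.** We use the blocking argument familiar from the theory of type and cotype. Divide $mk$ unit vectors of $C$ into $k$ blocks of size $m$. Each block has a nonnegative combination $x_j$ with coefficient norm at most one and $\|x_j\|\ge\sigma_m$. Apply the definition of $\sigma_k$ to the vectors $x_j/\|x_j\|$. This gives a nonnegative combination of the original vectors with norm at least $\sigma_k$ and coefficient norm at most $1/\sigma_m$. Hence $\sigma_{mk}\ge\sigma_m\sigma_k$. Together with monotonicity, this proves the first assertion.

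Suppose that $C$ is not normal. The function $q(x):=\max\{\rho(x),\rho(-x)\}$ is a continuous norm, since $C$ is closed and pointed. It equals $\rho$ on $C$, so it is not equivalent to $\|\cdot\|$. Nor are the two norms equivalent on a subspace of finite codimension: otherwise $(X,q)$ would be complete, contrary to the open mapping theorem.

An operator between Banach spaces which is not an isomorphism on any subspace of finite codimension has restrictions of arbitrarily small norm to infinite-dimensional subspaces [9, Proposition 2.c.4]. Thus, for each $0<\eta<1/4$, there is an infinite-dimensional subspace on which $q\le\eta\|\cdot\|$.

By the Dvoretzky–Rogers lemma [1, Lemma 1.3], every $2m$-dimensional normed space contains $x_1,\dots,x_m$ with $1/2\le\|x_k\|\le1$ and $\|\sum a_kx_k\|\le|a|$ for all $a$. Choose such vectors in our subspace, and choose $c_k\in C$ with $\|c_k-x_k\|\le2\eta$. Then
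$$\sigma_m\le\frac{1+2\eta\sqrt m}{1/2-2\eta}.$$
It follows that $\sigma_m\le2$ for every $m$, contradicting the first assertion. ∎

Thus $C$ fails to be $\ell_2$-acute exactly when it contains arbitrarily long systems of unit vectors satisfying $\|\sum a_kc_k\|\le b|a|$ with one constant $b$. Such systems hide improvements from every method.

**Lemma 4.2.** *If $6\varepsilon\sigma_m\le1$, then $N_{3m}(\varepsilon)\ge m$.*

**Proof.** Splitting coefficients into positive and negative parts costs at most a factor $\sqrt2$. Hence there are unit vectors $c_1,\dots,c_m\in C$ and $b<\frac32\sigma_m$ with $\|\sum y_kc_k\|\le b|y|$ for all $y\in\boldsymbol R^m$. On $\boldsymbol R^m\times\boldsymbol R^{2m}$, put $F(y,z):=-b^{-1}\sum y_kc_k$.

Suppose that a method uses at most $m-1$ calls. After adding dummy calls, regard its output as the $m$-th query. At the query $u^t=(y^t,z^t)$, choose a unit vector $a^t\in\boldsymbol R^m$ with $\langle a^t,y^t\rangle=|y^t|$. Choose also a unit vector $w^t\in\boldsymbol R^{2m}$ orthogonal to $z^1,\dots,z^t,w^1,\dots,w^{t-1}$. Put
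$$\ell_t(y,z):=\tfrac12\bigl(\langle a^t,y\rangle+\langle w^t,z\rangle\bigr)-\tfrac14,$$
and answer for the constraint according to $\max_{s\le t}\ell_s$. For $s>t$, we have $\ell_s(u^t)\le\frac12|y^t|-\frac14=\ell_t(u^t)$. Thus all answers are valid for $g:=\max_{t\le m}\ell_t$.

If the output is feasible, then $|y^m|\le1/2$. Since $\sum_t|a^t|^2=m$, some $k$ satisfies $\sum_t(a^t_k)^2\le1$. With $e_k$ the $k$-th coordinate vector, put
$$v:=\Bigl(y^m+\tfrac14e_k,\ -\tfrac14\sum_ta^t_kw^t\Bigr).$$
Then $v\in U$, and $\ell_t(v)=\frac12\langle a^t,y^m\rangle-\frac14\le0$ for every $t$. So $v\in D$. But $F(u^m)-F(v)=c_k/(4b)$ belongs to $C$ and has norm greater than ε. The output is not an ε-solution. ∎

In the opposite direction, $\ell_2$-acuteness lets us separate from the origin all directions which give a substantial and almost positive change.

**Lemma 4.3.** *Let $C$ be normal and $0<\tau\le1$. Suppose that $\sigma_m>6\nu/\tau$, and put $\eta:=1/(28m^3)$. For every $n$ and every linear $T:\boldsymbol R^n\to X$ with $\|T\|\le1$, there is a unit vector $\xi$ such that $\langle\xi,w\rangle\ge\eta$ on*
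$$Z:=\{w\in\boldsymbol R^n\mid|w|\le2,\ \rho(-Tw)\le\eta,\ \rho(Tw)\ge\tau\}.$$

**Proof.** We may assume $Z\neq\emptyset$. By the separation theorem, it suffices to show that every point of the convex hull of $Z$ has norm at least $\eta$. Suppose instead that a random vector $w$, taking finitely many values in $Z$, has mean $\bar w$ with $|\bar w|<\eta$.

Define $Mv:=\mathbf E[\langle w,v\rangle w]$. This operator is positive semidefinite and has trace at most $4$. If $|v|\le1$, then
$$Mv=2\bar w-\mathbf E[(2-\langle w,v\rangle)w],\qquad0\le2-\langle w,v\rangle\le4.$$
By sublinearity,
$$\rho(TMv)\le6\eta|v|\qquad(v\in\boldsymbol R^n).\tag{4.1}$$
Let $\Pi$ be the spectral projection of $M$ for the eigenvalues greater than $m^{-2}$. Every value of $\Pi w$ has the form $Mv$ with $|v|\le2m^2$. Hence (4.1) gives $\rho(T\Pi w)\le12\eta m^2$.

Take independent copies $w_1,\dots,w_m$ of $w$, and put $w_k':=w_k-\Pi w_k$. For $j\ne k$,
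$$\mathbf E\langle w'_j,w'_k\rangle^2=\operatorname{tr}\bigl(M^2(I-\Pi)\bigr)\le4m^{-2}.$$
Fix an outcome with $\sum_{j\ne k}\langle w'_j,w'_k\rangle^2\le4$. By the Cauchy–Schwarz inequality, $|\sum a_kw'_k|^2\le6|a|^2$ for all $a$.

Choose $c_k\in C$ with $\|c_k-Tw_k\|\le2\eta$. Since $\sqrt m\ge\sigma_m>6/\tau$, we have $\eta\le\tau/4$. Therefore $\|c_k\|\ge\tau/2$. For $a\in\boldsymbol R^m_+$ with $|a|\le1$,
$$\rho\Bigl(\sum a_kc_k\Bigr)\le\sqrt m\,(2\eta+12\eta m^2)+\sqrt6\le3.$$
By (2.1), $\|\sum a_kc_k\|\le3\nu$. Thus $\sigma_m\le6\nu/\tau$, a contradiction. ∎

**Theorem 4.1.** *The following conditions are equivalent.*

(i) *$C$ is $\ell_2$-acute.*

(ii) *There are $K,r>0$ such that $N(\varepsilon)\le K\varepsilon^{-r}$ for all $0<\varepsilon\le1$.*

(iii) *$N(\varepsilon)<\infty$ for some $0<\varepsilon\le1/6$.*

**Proof.** Clearly (ii) implies (iii). If (i) fails, Lemma 4.2 applies to every $m$ and every $\varepsilon\le1/6$. Hence (iii) implies (i).

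Assume (i). By Lemma 4.1, $C$ is normal and $\sigma_m\to\infty$. Put $\tau:=\varepsilon/(2\nu)$. Let $m$ be the least integer with $\sigma_m>6\nu/\tau$, and let $\eta:=1/(28m^3)$. Let $L$ be the least integer with $\sigma_L>4\nu/\eta$, and let $\delta:=1/(6L)$. Since $\sigma_L\le\sqrt L$, we have $\delta\le\eta/20$.

The method keeps a candidate $\bar u\in D$, initially $0$. Let
$$V:=\{v\in D\mid F(v)\le_CF(\bar u),\ \|F(\bar u)-F(v)\|>\varepsilon\}.$$
A *pass* either proves that $V$ is empty or replaces the candidate. It begins with a call at $\bar u$ and sets $u:=0$. At each step it makes a call at $u$ and uses the first applicable rule.

(a) If $g(u)>\delta$, take $\xi:=g'(u)$.

(b) If $\lambda(F(u)-F(\bar u))>\delta$ for some $\lambda\in\Lambda$, take $\xi:=\lambda\circ F'(u)$.

(c) If $\rho(F(\bar u)-F(u))\le\eta$, take the vector $\xi$ of Lemma 4.3 for $T=F'(u)$.

(d) Otherwise, replace $\bar u$ by $u/(1+4\delta)$ and begin a new pass. The new candidate is feasible by Lemma 2.1(ii).

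In cases (a)–(c), replace $u$ by $\pi(u-\delta\xi)$. If a pass makes $36L^2+1$ such steps, output $\bar u$.

We claim that in cases (a)–(c),
$$\langle\xi,u-v\rangle\ge\delta\qquad(v\in V).\tag{4.2}$$
In (a) and (b), this follows from the subgradient inequalities. In (c), put $c:=F(\bar u)-F(v)$ and $w:=u-v$. Then $c\in C$, $\rho(c)>2\tau$, and
$$c-Tw\le_CF(\bar u)-F(u).$$
Consequently $\rho(-Tw)\le\eta$ and $\rho(Tw)\ge2\tau-\eta\ge\tau$. Thus $w\in Z$, which proves (4.2).

If $v\in V$, Lemma 2.1(i) shows that $|u-v|^2$ decreases by at least $\delta^2$ at each step. It starts at a value at most one, so there are at most $\delta^{-2}=36L^2$ steps. Hence $V=\emptyset$ when the method stops, and the output is an ε-solution.

Suppose now that the candidate is replaced $L$ times, giving $\bar u_0=0,\bar u_1,\dots,\bar u_L$. Put $x_k:=F(\bar u_{k-1})-F(\bar u_k)$. Since (b) and (c) failed at each replacement,
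$$\operatorname{dist}(x_k,C)\le5\delta,\qquad\|x_k\|\ge\eta-4\delta.$$
Choose $c_k\in C$ within $6\delta$ of $x_k$. Then $\|c_k\|\ge\eta/2$, while
$$\Bigl\|\sum c_k\Bigr\|\le\|F(0)-F(\bar u_L)\|+6L\delta\le2.$$
For $0\le a_k\le1$, normality gives $\|\sum a_kc_k\|\le2\nu$. Hence $\sigma_L\le4\nu/\eta$, contrary to the choice of $L$.

There are therefore at most $L$ passes, and $N(\varepsilon)\le L(36L^2+2)$. By Lemma 4.1, $m=O(\varepsilon^{-1/\alpha})$ and $L=O(\varepsilon^{-3/\alpha^2})$. This proves (ii). ∎

**Corollary 4.1.** *If $X$ is a Hilbert space and $0<\varepsilon\le1/6$, then $N(\varepsilon)$ is finite if and only if $C$ has a bounded base.*

**Proof.** Sufficiency follows from Proposition 2.1. If $N(\varepsilon)$ is finite, then $C$ is $\ell_2$-acute and normal. Apply Lemma 4.3, with $\tau=1/\nu$, to isometric embeddings of Euclidean spaces into $X$. It shows that the convex hull of the unit vectors of $C$ has positive distance from $0$. Separation gives (2.2). ∎

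## 5. Approximately Efficient Points in $L_p$-Spaces

In this section $X=L_p(\mu)$, $C$ is its cone of nonnegative functions, and $m:=\dim X\le\infty$. When $m$ is finite, $X$ is $\ell_p^m$ and the problem has $m$ objectives.

For $1<p<2$ and $m=\infty$, the cone has no bounded base. Nevertheless, one call suffices to choose a scalarization suited to the given problem. We need a case of Maurey's factorization theorem [11], and include a short proof.

**Lemma 5.1.** *Let $1<p<2$, and let $T:\boldsymbol R^n\to L_p(\mu)$ be linear with $\|T\|\le1$. There is $f\ge0$ with $\int f^p\le2$ such that, for each $v\in U$, the function $Tv$ vanishes almost everywhere on $\{f=0\}$ and*
$$\int_{\{f>0\}}f^{p-2}(Tv)^2\le2.$$

**Proof.** Write $Tv=\langle t(\cdot),v\rangle$. Let $Q$ maximize $\int\langle Qt,t\rangle^{p/2}$ over positive semidefinite matrices of trace one, and put $f:=\langle Qt,t\rangle^{1/2}$.

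Let $G$ be a centered Gaussian vector with covariance $Q$. The $p$-th absolute moment of a standard Gaussian variable exceeds $1/2$. Hence $\frac12\int f^p\le\mathbf E\|TG\|^p\le1$.

For a unit vector $v$ and $0<s\le1$, maximality gives
$$\int\frac{\bigl((1-s)f^2+s(Tv)^2\bigr)^{p/2}-f^p}{s}\le0.$$
By concavity, the integrand increases as $s\downarrow0$. Its limit is $\frac p2f^{p-2}((Tv)^2-f^2)$ where $f>0$, and is $+\infty$ where $f=0\ne Tv$. Monotone convergence gives both assertions. ∎

The symbol $\asymp$ denotes equality up to positive factors depending only on $p$.

**Theorem 5.1.** *Let $0<\varepsilon\le1/6$.*

(i) *If $1\le p<2$, then*
$$N(\varepsilon)\asymp\min\bigl\{\varepsilon^{-2p/(2-p)},\ m^{2-2/p}\varepsilon^{-2}\bigr\},$$
*where the second term is omitted for $m=\infty$.*

(ii) *If $p=2$ and $m<\infty$, then $N(\varepsilon)\asymp m\varepsilon^{-2}$.*

(iii) *If $2\le p\le\infty$, then $N(\varepsilon)\ge m\varepsilon^{-2}/72$. In particular, $N(\varepsilon)=\infty$ when $m=\infty$.*

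**Proof.** Put $a:=\max\{1/p-1/2,0\}$. Take $k\le m$ disjointly supported unit vectors of $C$, each repeated $r$ times. They show that $\sigma_{kr}\le k^a\sqrt r$. If $6\varepsilon k^a\le1$, take $r:=\lfloor(6\varepsilon k^a)^{-2}\rfloor$. Lemma 4.2 gives
$$N(\varepsilon)\ge kr\ge k^{1-2a}\varepsilon^{-2}/72.$$
For $p\ge2$, every finite $k\le m$ is allowed. For $p<2$, take $k:=\min\{m,\lfloor(6\varepsilon)^{-1/a}\rfloor\}$. This proves all the lower bounds.

If $m<\infty$, the normalized sum of the coordinates satisfies (2.2) with $\beta=m^{1-1/p}$. If $p=1$, integration satisfies it with $\beta=1$. By Proposition 2.1, it remains to prove $N(\varepsilon)=O(\varepsilon^{-2p/(2-p)})$ for $1<p<2$.

Make a call at $0$, and apply Lemma 5.1 to $T:=F'(0)$. Define
$$\Phi(z):=\int f^{p-1}z+\|z_+\|_p^p.$$
This function is convex and nondecreasing, and its derivative has norm at most $4$ on the unit ball of $X$. Put $\delta:=(\varepsilon/3)^{p/(2-p)}$. By Lemma 2.1(iii), $O(\delta^{-2})$ calls give a $\delta$-minimizer $u\in D$ of $\Phi(F(\cdot)-F(0))$.

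Suppose that $v\in D$ and $F(v)\le_CF(u)$. Put $z:=F(u)-F(0)$ and $z':=F(v)-F(0)$. Then $z-z'=c_1+c_2$, where
$$c_1:=z_+-z'_+\ge0,\qquad c_2:=z'_--z_-\ge0.$$
From $\Phi(z)-\Phi(z')\le\delta$ we obtain
$$\|c_1\|_p^p\le\|z_+\|_p^p-\|z'_+\|_p^p\le\delta,\qquad\int f^{p-1}c_2\le\delta.$$
Also $z'\ge Tv$, so $c_2\le z'_-\le|Tv|$. In particular, $c_2$ vanishes on $\{f=0\}$. Hölder's inequality on $\{f>0\}$ gives
$$\int c_2^p\le\Bigl(\int f^{p-1}c_2\Bigr)^{2-p}\Bigl(\int f^{p-2}c_2^2\Bigr)^{p-1}\le2^{p-1}\delta^{2-p}.$$
Thus $\|F(u)-F(v)\|\le\delta^{1/p}+2\delta^{(2-p)/p}\le\varepsilon$, and $u$ is an ε-solution. ∎

For the maximum norm, Proposition 2.1 gives a bound of order $m^2$. At fixed accuracy the true order is $m$.

**Theorem 5.2.** *For each $0<\varepsilon\le1/6$, there is $K(\varepsilon)<\infty$ such that, for all finite $m$ and $X=\ell_\infty^m$,*
$$m\varepsilon^{-2}/72\le N(\varepsilon)\le K(\varepsilon)\,m.$$

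**Proof.** The lower bound is Theorem 5.1(iii). Write $F=(F_1,\dots,F_m)$, and put $\zeta:=\varepsilon^2/100$, $M_t:=\zeta^{-t}$ and $v_1:=0$.

In round $t$, find a $\zeta$-minimizer $u_t\in D$ of
$$\Psi_t(u):=|u|^2+M_t\,\rho(F(u)-F(v_t)).$$
Then, for each $i$, find a $\zeta$-minimizer on $D$ of
$$F_i(v)+M_{t+1}\,\rho(F(v)-F(u_t)).$$
If, for every $i$, the attained value is at least $F_i(u_t)-\varepsilon+\zeta$, then $u_t$ is an ε-solution and we stop. Otherwise, let $v_{t+1}$ be the point found for an index $i$ where this fails. Since $F_i$ varies by at most $2$ on $U$,
$$F_i(v_{t+1})<F_i(u_t)-\varepsilon+\zeta,\qquad\rho(F(v_{t+1})-F(u_t))\le2/M_{t+1}.$$
Comparing $\Psi_{t+1}(u_{t+1})$ with $\Psi_{t+1}(v_{t+1})\le1$ gives $\rho(F(u_{t+1})-F(v_{t+1}))\le2/M_{t+1}$. Consequently,
$$|u_{t+1}-u_t|\ge\varepsilon-3\zeta\ge0.9\,\varepsilon,\qquad M_t\,\rho(F(u_{t+1})-F(u_t))\le4\zeta.$$

Comparing $\Psi_t(u_t)$ with the value at the midpoint of $u_t$ and $u_{t+1}$ yields
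$$\Psi_t(u_{t+1})-\Psi_t(u_t)\ge\tfrac12|u_{t+1}-u_t|^2-2\zeta.$$
The left side is at most $|u_{t+1}|^2-|u_t|^2+4\zeta$. Hence $|u_{t+1}|^2-|u_t|^2\ge\varepsilon^2/3$, and there are at most $3\varepsilon^{-2}+1$ rounds.

Each round solves $m+1$ scalar convex problems whose accuracies and Lipschitz constants are controlled by ε alone. Lemma 2.1(iii) completes the proof. ∎

## 6. Conclusions

For deterministic first-order methods, the problems of Definition 2.2 and small ε, the geometry of the ordering cone decides how Tanaka's points can be calculated:

(i) a fixed continuous convex scalarization with a fixed positive tolerance suffices exactly when the cone has a bounded base;

(ii) the number of calls can be bounded independently of the number of variables exactly when the cone is $\ell_2$-acute, and the bound is then polynomial in $1/\varepsilon$;

(iii) it can be bounded for a fixed number $n\ge2$ of variables exactly when the cone is normal, and at high accuracy its order is $n\log(\nu/\varepsilon)$.

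The positive cones of $L_1[0,1]$, $L_{3/2}[0,1]$ and $L_2[0,1]$ show that these three classes are distinct.

We have not determined whether the term of order $n^2\log n$ in (3.3) is necessary, nor the joint dependence on $m$ and ε in $\ell_p^m$ for $p>2$. Our bounds count oracle calls only, and the lower bounds are not proved for randomized methods.
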